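# Nearly Tight Approximation Bounds for Maximum Utility Product Pricing with Reservation Prices of Fixed Rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reservation prices are often explained by a few product attributes, so that their matrix has small rank. We study how far this helps in approximating optimal prices for $n$ customer segments of unit size.

Without competitors, for every fixed rank $r\ge2$, a $(1-\varepsilon)$ fraction of the optimal revenue can be obtained in time $\exp(O_{r,\varepsilon}((\log n)^{(r-1)/2}))$ times a polynomial. This gives a polynomial-time approximation scheme up to rank three, and a quasi-polynomial one for every fixed rank. Under the Exponential Time Hypothesis, the exponent of $\log n$ must grow linearly with $r$.

With competitors, even a very small rank gives essentially no help. Six nonnegative attributes and one competing product rule out the ratio $(\log n)^{1-\varepsilon}$, even in quasi-polynomial time, unless $\mathcal{NP}$ has randomized quasi-polynomial algorithms. A single common price already achieves the ratio $1+\ln n$. Our main tool is a randomized reduction that turns any $k$-ary constraint satisfaction problem into one whose constraints are lines in the plane, while nearly preserving its normalized value.

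**Keywords:** optimal product pricing, low rank, approximation schemes, hardness of approximation, point-line incidences

**AMS Subject Classification:** 90C27, 91B24, 68Q17, 68W25, 52A27

## 1 Introduction

In the maximum utility pricing problem, a company prices $m$ products for $n$ customer segments. Each segment buys the product that leaves it the largest surplus, unless a competitor offers more.

For segments of unit size, Guruswami et al. [18] showed that the best common price for all products is within a factor $1+\ln n$ of optimal. Following work of Briest [6], Chalermsook, Chuzhoy, Kannan and Khanna [8] ruled out the factor $\log^{1-\varepsilon}(n+m)$, unless $\mathcal{NP}$ has quasi-polynomial algorithms; see also [10]. These lower bounds place no restriction on the rank of the reservation price matrix.

Practitioners expect more structure. Dobson and Kalish [12] work with conjoint data, where a product is valued through its attributes. Myklebust, Sharpe and Tunçel [20] argue that even very large instances are driven by a few factors. They build their large test problems from noisy matrices of rank 20, with five competing products. This raises a basic question: does small rank make near-optimal pricing tractable?

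Some special cases are understood. Günlük's algorithm for Monge matrices [17] covers rank one without competition. Chawla, Rezvan, Teng and Tzamos [11] give an approximation scheme when all customers order the products in the same way. Closest in spirit is the work of Chalermsook, Elbassioni, Nanongkai and Sun [9], in which a customer buys the cheapest affordable product that passes a threshold in each of $d$ attributes. For that different model they obtain a quasi-polynomial scheme for $d=2$, APX-hardness for $d=4$, and ratios sublinear in $m$ for fixed $d$.

We show that the answer depends on the competition. Suppose that the total population is polynomially bounded, and that no segment gets nearly all of its largest reservation price as surplus from a competitor. Then every fixed rank admits a quasi-polynomial approximation scheme, and rank three admits a polynomial one. With unrestricted competitor surpluses, the $\log^{1-\varepsilon}$ barrier is already present at rank five, under randomized quasi-polynomial reductions. The next section gives the model, the precise statements and the plan of the paper.

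## 2 Notation and Main Results

Write $[m]:=\{1,\dots,m\}$. Segment $i$ has a positive integer population $N_i$, rational reservation prices $R_{ij}\ge0$, and a rational competitor surplus $CS_i\ge0$. Under prices $\pi\in[0,\infty]^m$, it buys a product maximizing $R_{ij}-\pi_j$, provided that this maximum is at least $CS_i$. Ties go to the more expensive product. The price $\infty$ stands for any price above all reservation prices. The largest total revenue is denoted by $\mathrm{OPT}$.

The *rank* of an instance is the rank of $R$. One can eliminate the competitors by replacing $R_{ij}$ with $\max\{R_{ij}-CS_i,0\}$, as in [20]. This does not preserve rank, so we keep $CS_i$ explicit.

Let $\bar R_i:=\max_jR_{ij}$ and $b_i:=\bar R_i-CS_i$. Segments with $b_i\le0$ never pay and are deleted. Define
$$N:=\sum_iN_i,\qquad \rho:=\frac{\max_ib_i}{\min_ib_i},\qquad \lambda:=1+\ln\min\{N,\rho\},\qquad \gamma:=\min_i\frac{b_i}{\bar R_i}.$$
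We call $\gamma$ the *margin*. Without competitors, $\gamma=1$. With unit populations, $\lambda\le1+\ln n$.

Let $G$ be the revenue of the best common price, which is the heuristic `Guru` of [18, 20]. At most $\min\{N,G/b\}$ customers have $b_i\ge b$. Integrating over $b$, and using $G\ge\max_ib_i$ and $G\ge N\min_ib_i$, gives the known bound $\sum_iN_ib_i\le\lambda G$. Hence
$$\mathrm{OPT}\le\lambda G,\qquad W:=\sum_iN_i\bar R_i\le\lambda G/\gamma. \tag{1}$$

Our main result says that `Guru` has a nearly optimal worst-case ratio at every rank from five on.

**Theorem 1.** *Let $\varepsilon>0$, and assume that $\mathcal{NP}$ does not have bounded-error randomized quasi-polynomial algorithms. Then no quasi-polynomial algorithm guarantees revenue $\mathrm{OPT}/(\log_2(n+m))^{1-\varepsilon}$ on either of the following classes of instances with unit populations:*

1. *instances with $R_{ij}=\langle v_i,q_j\rangle$ and $CS_i=\langle v_i,q_*\rangle$ for nonnegative vectors $v_i,q_j,q_*\in\mathbb Q^6$, that is, with six attributes and one competing product of price zero;*
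2. *instances of rank at most five, with arbitrary competitor surpluses.*

When the margin is not very small, low rank does help.

**Theorem 2.** *Fix $r\ge2$. Given $\varepsilon\in(0,1)$ and an instance of rank at most $r$, prices with revenue at least $(1-\varepsilon)\mathrm{OPT}$ can be computed deterministically in time*
$$\exp\Big(O_r\big(\varepsilon^{-3r}(\lambda/\gamma)^{(r-1)/2}\big)\Big)\cdot\mathrm{poly}(\text{input size}).$$

**Corollary 3.** *Consider instances of rank at most a fixed $r$, in which $\min\{N,\rho\}$ is polynomially bounded in the input size and $\gamma$ is at least a positive constant. They admit*

1. *a polynomial-time approximation scheme, if $r\le3$;*
2. *a quasi-polynomial-time approximation scheme, for every $r$;*
3. *a polynomial-time algorithm with ratio $O(\lambda^{(r-3)/(r-1)})$, if $r\ge4$.*

The Exponential Time Hypothesis (ETH) [19] implies that 3SAT on $n_0$ variables cannot be solved in time $2^{o(n_0)}$. Under ETH, the exponent $(r-1)/2$ is optimal up to a constant factor.

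**Theorem 4.** *Assume ETH. There are constants $\varepsilon_0,c,r_0>0$ such that the following holds for every fixed $r\ge r_0$. No deterministic algorithm with running time $\exp((\ln n)^{cr})\cdot\mathrm{poly}(\text{input size})$ guarantees revenue $(1-\varepsilon_0)\mathrm{OPT}$ on instances of rank at most $r$ with unit populations and no competitors.*

Section 3 shows how to draw a constraint satisfaction problem with lines in the plane, and Section 4 derives Theorem 1 from this. Section 5 proves Theorem 2 and Corollary 3, and Section 6 proves Theorem 4. Section 7 lists the cases that remain open.

## 3 Drawing Constraints as Lines

A *$k$-ary constraint satisfaction problem* (CSP) $I$ consists of a set $V$ of variables, an alphabet $\Sigma$, and a nonempty list $E$ of constraints $(j_1,\dots,j_k;\varphi)$. Here $j_1,\dots,j_k\in V$ may repeat, and $\varphi:\Sigma^k\to[0,1]$ is a payoff function.

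A *mixed assignment* gives each variable a distribution on $\Sigma$. Its value is the expected payoff of a uniformly random constraint, when each of the $k$ positions draws a symbol independently from the distribution of its variable. Let $\mathrm{val}(I)$ be the largest such value. If no constraint repeats a variable, this is the usual optimum.

**Theorem 5.** *Let $k\ge2$, $0<\xi<1$ and $Q:=k|V||\Sigma|/\xi$. In randomized time $Q^{O(k)}\mathrm{poly}(|I|)$, one can compute a set $P\subset\mathbb Z^2$, a list $E'$ of constraints on the variable set $P$, and a number $\omega>0$, with the following properties.*

1. *In every $(z_1,\dots,z_k;\varphi)\in E'$, the function $\varphi$ is a payoff function of $I$. The points $z_1,\dots,z_k$ are distinct, and they are exactly the points of $P$ on some line $y=ax+b$. The numbers $a,b$ and all coordinates are positive integers at most $Q^{O(k)}$.*
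2. *With probability at least $9/10$,*
$$\Big|\,\omega\max_{F:P\to\Sigma}\ \sum_{(z_1,\dots,z_k;\varphi)\in E'}\varphi(F(z_1),\dots,F(z_k))-\mathrm{val}(I)\Big|\le\xi .$$

The idea is to label a sparse random subset of a grid by variables, and to keep the lines whose labels spell out a constraint. Random subsets of grids were used for extremal problems on collinear tuples by Balogh and Solymosi [3] and Balogh and Samotij [2]. Our analysis adapts the sampling argument of Goldreich, Goldwasser and Ron [16]; see also [4]. A related recent result [23], which we do not use, excludes constant-factor approximations for hitting lines by points. For Theorem 1, it is essential that the exponent of $Q$ is only linear in $k$.

### 3.1 The Construction

Let $\eta:=\xi/70$ and $K:=\lceil k^2/\eta\rceil$. Let $p$ be the largest power of $1/2$ with $p\le\eta/(K|V|)$, and put
$$\sigma:=\frac{\eta^2p^2}{4K^6|\Sigma|},\qquad M:=\Big\lceil\big(4K^2|\Sigma|(p\sigma)^{-k}/\eta\big)^2\Big\rceil=Q^{O(k)}.$$

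The grid is $Z:=[K]\times[2KM]$, with columns $Z_c:=\{c\}\times[2KM]$. We use the $M^2$ lines $y=ax+b$ with $a,b\in[M]$. Each line $\ell$ has one point $\ell(c)$ in every column. Each point lies on at most $M$ lines, and two lines share at most one point.

Label the points independently by $h:Z\to V\cup\{\bot\}$, giving each variable probability $p$. A *slot* consists of a line $\ell$, an ordered tuple $(c_1,\dots,c_k)$ of distinct columns, and an entry $(j_1,\dots,j_k;\varphi)$ of $E$. The slot *uses* the points $z_u:=\ell(c_u)$ for $u\in[k]$. It is *live* if $h(z_u)=j_u$ for all $u$.

Let $P:=\{z:h(z)\ne\bot\}$. Each live slot whose line contains exactly $k$ points of $P$ contributes $(z_1,\dots,z_k;\varphi)$ to $E'$. Let $\omega$ be $p^{-k}$ divided by the number of slots. Property 1 and the running time are immediate.

### 3.2 Analysis

A *strategy* is a map $g:Z\times V\to\Sigma$. Averaging over all slots, define
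$$\mathrm{Val}_h(g):=\mathop{\mathbb E}_{\text{slot}}\Big[\varphi\big(g(z_1,j_1),\dots,g(z_k,j_k)\big)\prod_{u=1}^k\frac{\mathbf 1[h(z_u)=j_u]}{p}\Big].$$
Only the symbols $g(z,h(z))$ affect this quantity.

**Lemma 6.** *For every fixed strategy $g$, we have $\mathbb E_h\mathrm{Val}_h(g)\le\mathrm{val}(I)+\eta$.*

*Proof.* The product has expectation one. Fix the line $\ell$. Consider the mixed assignment that gives $j$ the symbol $g(\ell(c),j)$ for a uniformly random column $c$. If $c_1,\dots,c_k$ were independent and uniform, the expected payoff would be the value of this mixed assignment. Requiring the columns to be distinct changes their distribution by at most $k^2/K\le\eta$ in total variation. $\square$

The difficulty is that the strategy may be chosen after $h$ is known.

**Lemma 7.** *Let $X:=\max_g\mathrm{Val}_h(g)$. Then $\mathbb EX\le\mathrm{val}(I)+4\eta$.*

*Proof.* We replace an optimal strategy by one from a small family, and then bound the maximum over that family.

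*Step 1: compression.* Choose sets $T_1,\dots,T_K\subseteq Z$, putting each point in each set with probability $\sigma$, independently of all other choices. Let $g^0$ be an optimal strategy, chosen as a function of $h$ only. For $c=1,\dots,K$, we obtain $g^c$ from $g^{c-1}$ by changing column $c$ as follows.

For $z\in Z_c$, $j\in V$ and $s\in\Sigma$, let $\Psi(z,j,s)$ be the contribution to $\mathrm{Val}_h(g^{c-1})$ of the slots using $z$, computed as if $z$ had label $j$ and symbol $s$. Let $\hat\Psi(z,j,s)$ be $\sigma^{-(k-1)}$ times the part of this contribution coming from slots whose other $k-1$ points lie in $T_c$. Define $g^c(z,j)$ to be the first $s$ that maximizes $\hat\Psi(z,j,s)$.

Condition on $h,T_1,\dots,T_{c-1}$. Then $\hat\Psi(z,j,s)$ has mean $\Psi(z,j,s)$. It is a sum of at most $M$ terms in $[0,(p\sigma)^{-k}M^{-2}]$, one for each line through $z$. These terms are independent, because the lines are disjoint outside $z$. Thus
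$$\mathbb E|\hat\Psi(z,j,s)-\Psi(z,j,s)|\le(p\sigma)^{-k}M^{-3/2}.$$
A slot uses at most one point of $Z_c$, so the effects of the changes in that column add up. The loss at a point $z$ with label $j$ is at most $2\sum_s|\hat\Psi(z,j,s)-\Psi(z,j,s)|$. Summing over the $2K^2M$ grid points gives
$$\mathbb E\,\mathrm{Val}_h(g^K)\ge\mathbb EX-4K^2|\Sigma|(p\sigma)^{-k}M^{-1/2}\ge\mathbb EX-\eta. \tag{2}$$

Column $c$ of $g^K$ is determined by $T_c$, the labels on $T_c$, and one symbol for each point of $T_c$. Put $T:=\bigcup_cT_c$. Letting these symbols vary arbitrarily, we obtain a family $\mathcal G$ of strategies that contains $g^K$ and depends only on $T_1,\dots,T_K$ and $h|_T$. It satisfies
$$\mathbb E\ln|\mathcal G|\le\sum_c\mathbb E|T_c|\ln|\Sigma|\le2K^3M\sigma|\Sigma|. \tag{3}$$

*Step 2: decoupling.* Obtain $h'$ from $h$ by drawing fresh labels on $T$. Then $h'$ has the same distribution as $h$ and is independent of $\mathcal G$. Only slots using a point of $T$ are affected. The expected contribution of those slots under $h$ is at most $kK\sigma\le\eta$, even if every payoff is replaced by one. Therefore
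$$\mathbb E\,\mathrm{Val}_h(g^K)\le\mathbb E\max_{g\in\mathcal G}\mathrm{Val}_{h'}(g)+\eta. \tag{4}$$

*Step 3: concentration.* Fix $\mathcal G$, and reveal $h'$ one column at a time. Let $D_c(g)$ be the change in the conditional expectation of $\mathrm{Val}_{h'}(g)$ when column $c$ is revealed. Given the earlier columns, $D_c(g)$ is a sum of independent centred variables, one for each $z\in Z_c$. The variable for $z$ ranges in an interval of length at most
$$d_z:=\frac1p\mathop{\mathbb E}_{\text{slot}}\Big[\mathbf 1[\text{the slot uses }z]\prod_{u:\,c_u<c}\frac{\mathbf 1[h'(z_u)=j_u]}{p}\Big],$$
which does not depend on $g$. By Hoeffding's lemma and the usual bound for a maximum of sub-Gaussian variables, the conditional expectation of $\max_{g\in\mathcal G}D_c(g)$ is at most
$$\Big(\tfrac12\ln|\mathcal G|\sum_{z\in Z_c}d_z^2\Big)^{1/2}.$$

The number $d_z$ is itself a sum of at most $M$ independent terms, one for each line through $z$. Each term has mean at most $p^{-1}M^{-2}$ and lies in $[0,p^{-k}M^{-2}]$. Hence
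$$\mathbb Ed_z^2\le(pM)^{-2}+p^{-2k}M^{-3}\le2(pM)^{-2}.$$
Together with (3) and the Cauchy–Schwarz inequality, this yields
$$\mathbb E\max_{g\in\mathcal G}D_c(g)\le\Big(\frac12\cdot2K^3M\sigma|\Sigma|\cdot\frac{4K}{p^2M}\Big)^{1/2}=\frac\eta K.$$
Summing over $c$ and applying Lemma 6, we get $\mathbb E\max_{g\in\mathcal G}\mathrm{Val}_{h'}(g)\le\mathrm{val}(I)+2\eta$. Now use (2) and (4). $\square$

*Proof of Theorem 5.* Let $X'$ be $\omega$ times the maximum in property 2. Payoffs are nonnegative, so $X'\le X$.

Take an optimal mixed assignment for $I$. Give each $z\in P$ an independent symbol from the distribution of $h(z)$, and let $Y\le X'$ be $\omega$ times the resulting total payoff in $E'$. Then
$$\mathbb EY=(1-p|V|)^{K-k}\,\mathrm{val}(I),$$
which is within $\eta$ of $\mathrm{val}(I)$.

Moreover, $Y$ is a sum of $M^2$ terms in $[0,p^{-k}M^{-2}]$, one for each line. Two terms are independent unless their lines share a grid point. So $\mathrm{Var}\,Y\le Kp^{-2k}/M\le\eta^2$. By Lemma 7,
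$$\mathbb E|X'-\mathrm{val}(I)|\le\mathbb E(X'-Y)+\mathbb E|Y-\mathbb EY|+|\mathbb EY-\mathrm{val}(I)|\le5\eta+\eta+\eta=\xi/10 .$$
Markov's inequality completes the proof. $\square$

## 4 Hardness in the Presence of a Competitor

### 4.1 A Hard CSP with Pricing Payoffs

For a positive integer $L$, let $\Sigma:=[L]\cup\{\infty\}$. The symbol $s$ will stand for the price $2^s$. For $t\in[L]$, define
$$\varphi_t(s_1,\dots,s_k):=\begin{cases}2^{\min_us_u-t},&\text{if }\min_us_u\le t,\\0,&\text{otherwise.}\end{cases}$$
We need a CSP with these payoffs whose gap and arity are both close to $L$. The construction follows the conflict graph approach of [15, 22], as applied to pricing in [6, 10]. We give it in full because we need soundness against mixed assignments.

We use the following theorem of Samorodnitsky and Trevisan [21]. For every fixed integer $f\ge1$, SAT has a nonadaptive verifier with these properties on formulas of size $n_0$:

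- It uses $O(\log n_0)$ random bits and reads $f^2+2f$ bits of a proof.
- For each random string, it accepts at most $4^f$ answer patterns.
- If the formula is satisfiable, some proof is accepted with probability at least $1/2$. Otherwise, every proof is accepted with probability at most $2^{1-f^2}$.

Fix $f\ge4$, and repeat the verifier $\tau$ times independently. Put
$$\alpha:=\frac{2f+1}{f^2-1},\qquad q:=\tau(f^2+2f),\qquad A:=4^{f\tau},\qquad L:=2^{\tau(f^2-1)}.$$
The repeated verifier makes $q$ queries, has soundness $1/L$, and has completeness $2^{-\tau}=AL^{-\alpha}$. Let $\Omega$ be its set of random strings.

A *view* is a random string together with a consistent accepting answer pattern. The set $\mathcal X$ of views has size at most $A|\Omega|$, and we may assume that it is nonempty. A *literal* $u$ is a proof position together with a bit, and $\bar u$ is the opposite literal. Each query of a view specifies a literal. Let $\mathcal X_u$ be the set of views containing $u$.

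The variables of our CSP $I$ are the pairs in $\mathcal X\times[L]$ and a dummy variable $*$. Let $\kappa:=\lceil qL\ln L\rceil$ and $k:=1+q\kappa$. A random constraint is generated as follows.

1. Choose $(x,t)\in\mathcal X\times[L]$ uniformly. This is the first variable, and the payoff is $\varphi_t$.
2. For each of the $q$ queries of $x$, with literal $u$, append $\kappa$ independent uniform elements of $\mathcal X_{\bar u}\times[L]$. If this set is empty, append $\kappa$ copies of $*$. We call the appended variables *rivals*.

For now, $\mathrm{val}(I)$ refers to this distribution on constraints.

**Lemma 8.** *Let $U:=A|\Omega|/(L|\mathcal X|)$, so that $U\ge1/L$. If the formula is satisfiable, then $\mathrm{val}(I)\ge L^{1-\alpha}U$. Otherwise, $\mathrm{val}(I)\le5U$.*

*Proof.* Suppose that the formula is satisfiable, and take a best proof. Give $(x,t)$ the symbol $t$ if $x$ agrees with the proof, and give every other variable the symbol $\infty$. At least $AL^{-\alpha}|\Omega|$ views agree with the proof. All their rivals have symbol $\infty$, so their constraints pay one. This proves the first claim.

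Now suppose that the formula is unsatisfiable, and fix a mixed assignment. In a random constraint, let $S$ be the symbol of the first variable, and let $B$ be the smallest symbol of a rival. Then
$$\varphi_t\le2^{B-t}\mathbf 1[B\le t]+\mathbf 1[S<B].$$
The distribution of $B$ does not depend on $t$. So the first term has expectation at most $2/L$.

For a literal $u$, consider the symbol of a uniformly random variable in $\mathcal X_u\times[L]$. Let $\theta_u$ be the least $s\in[L]$ such that this symbol is at most $s$ with probability at least $1/(qL)$. Put $\theta_u:=\infty$ if there is no such $s$, or if $\mathcal X_u$ is empty. Define a proof by making true, at each position, a literal with the smaller value of $\theta$. At most $|\Omega|/L$ views agree with this proof, and they contribute at most $U$ to $\Pr[S<B]$.

For every other view $x$, choose a false literal $u$ in $x$, so that $\theta_{\bar u}\le\theta_u$. If $S<B$, then one of two events occurs.

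- We have $S<\theta_u$. By the definition of $\theta_u$, the total probability of these events is at most $\sum_u|\mathcal X_u|/(qL|\mathcal X|)\le1/L$.
- The number $\theta_{\bar u}$ is finite, and all $\kappa$ rivals drawn for $u$ have symbols above it. This has probability at most $(1-1/(qL))^\kappa\le1/L$.

Therefore $\mathrm{val}(I)\le4/L+U\le5U$. $\square$

### 4.2 Proof of Theorem 1

We may assume that $\varepsilon<1$. Choose $f$ so large that $(1+2\alpha)(1-\varepsilon)<1-\alpha$. Let $\tau$ be the least positive integer with $L\ge(\log_2n_0)^{1/\alpha}$. Then $L$ is polylogarithmic in $n_0$, and
$$k=O(L\log^3L),\qquad \log|V|=O(L^\alpha\log L).$$

There are at most $|V|^k$ different constraints. Rounding their probabilities replaces the distribution by a list of $L|V|^k$ constraints, and changes the value by at most $1/L$. Apply Theorem 5 to this list with $\xi:=1/L$. This takes time $\exp(O(L^{1+2\alpha}))$.

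**The instance.** Create a product $j$ for each point $(x,y)\in P$. For each constraint of $E'$, with payoff $\varphi_t$ and line $y=ax+b$, create $2^{L-t}$ segments $i$ of population one, with
$$R_{ij}:=2^t\big(H-2(y-ax-b)^2\big),\qquad CS_i:=2^t(H-1). \tag{5}$$
The integer $H$ is chosen below. Squaring the equation of a line is the device by which Erickson [14] reduced point-line incidence to a halfspace problem.

**The attributes.** Let $f_1,\dots,f_5$ be the functions $a,b,a^2,ab,b^2$ of a segment. Let $J$ be the maximum of their sum over all segments, and let $f_6:=J-f_1-\dots-f_5\ge0$. After division by $2^t$, each column of $R$, and also $CS$, has the form
$$H+\beta_0+\sum_{u=1}^5\beta_uf_u=\sum_{u=1}^6\Big(\frac{H+\beta_0}{J}+\beta_u\Big)f_u,\qquad\beta_6:=0,$$
where the $\beta_u$ do not depend on $H$. Choose $H$ to make all coefficients on the right nonnegative. A value polynomial in $K$ and $M$ suffices. With $v_i:=2^t(f_1,\dots,f_6)$, the instance belongs to the first class of the theorem.

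Adding $2^{t+1}b^2$ to both $R_{ij}$ and $CS_i$ changes no purchase. It removes the monomial $b^2$ from $R$, and so gives an equivalent instance of rank at most five.

**The revenue.** In (5), $R_{ij}-CS_i$ equals $2^t$ if the product lies on the segment's line, and is negative otherwise. Thus the segment buys the cheapest product on its line if that product costs at most $2^t$, and otherwise buys nothing.

Rounding every price up to an element of $\{2,4,\dots,2^L,\infty\}$ therefore lowers no payment. Under such prices, the segments created for a constraint pay exactly $2^L\varphi_t$ in total. By Lemma 8 and Theorem 5, with probability at least $9/10$,
$$\omega2^{-L}\,\mathrm{OPT}\ \begin{cases}\ge(L^{1-\alpha}-2)U,&\text{if the formula is satisfiable,}\\ \le7U,&\text{otherwise.}\end{cases}$$

Finally, $\log_2(n+m)=O(L^{1+2\alpha})$. For large $n_0$, the ratio $(L^{1-\alpha}-2)/7$ thus exceeds $(\log_2(n+m))^{1-\varepsilon}$. An algorithm as in the theorem would distinguish the two cases, and would decide SAT in randomized quasi-polynomial time. $\square$

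## 5 An Approximation Scheme for Fixed Rank

A price vector can be described by the nested sets of products that cost at most a given amount. We show that, at fixed rank, each such set can be replaced by a member of a small family. We then optimize over chains in this family.

### 5.1 A Small Family of Product Sets

For $S\subseteq[m]$, let $R_i(S):=\max_{j\in S}R_{ij}$, with $R_i(\emptyset):=0$. The next lemma is a constructive and monotone form of the entropy bounds of Dudley [13] and Bronshtein [7] for convex bodies.

**Lemma 9.** *Fix $r\ge2$. Let $R$ have rank at most $r$, and let $0<\delta\le1$. In time $\exp(O_r(\delta^{-(r-1)/2}))\cdot\mathrm{poly}(\text{input size})$, one can list a family $\mathcal F$ of $\exp(O_r(\delta^{-(r-1)/2}))$ subsets of $[m]$ with the following property. There is an inclusion-preserving map $\mathrm{cl}:2^{[m]}\to\mathcal F$ such that $\mathrm{cl}(\emptyset)=\emptyset$ and*
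$$S\subseteq\mathrm{cl}(S),\qquad R_i(\mathrm{cl}(S))\le R_i(S)+\delta\bar R_i\qquad\text{for all }S\text{ and }i.$$

*Proof.* Choose a square submatrix of order $\mathrm{rank}(R)$ with the largest absolute determinant. By Cramer's rule, every column of $R$ is a combination of the chosen columns with coefficients in $[-1,1]$. Padding with zeros if necessary, we obtain
$$R_{ij}=\langle v_i,q_j\rangle,\qquad q_j\in[-1,1]^r,\qquad\|v_i\|\le\sqrt r\,\bar R_i.$$

Let $g:=\lceil r/\sqrt\delta\rceil$ and $\eta:=1/g$. Let $Y$ be the set of points of $\eta\mathbb Z^r$ on the boundary of $[-2,2]^r$. For nonempty $S$, put $K_S:=\mathrm{conv}\{q_j:j\in S\}$ and
$$\phi_S(y):=\big\lfloor\mathrm{dist}(y,K_S)^2/\eta^2\big\rfloor,\qquad\mathrm{cl}(S):=\{j:\|y-q_j\|^2\ge\eta^2\phi_S(y)\ \ \forall y\in Y\}.$$
This map preserves inclusion, and $S\subseteq\mathrm{cl}(S)$.

*Accuracy.* Let $j\in\mathrm{cl}(S)$ with $d:=\mathrm{dist}(q_j,K_S)>0$. Write $q_j=z+du$, where $z$ is the nearest point of $K_S$ and $\|u\|=1$. The ray from $z$ in direction $u$ leaves $[-2,2]^r$ at distance at least $d+1$ from $z$. Some $y\in Y$ lies within $\eta\sqrt r/2\le1/2$ of the exit point. Hence
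$$y=z+tu+w,\qquad w\perp u,\qquad t\ge d+\tfrac12,\qquad\|w\|^2\le r\eta^2/4.$$
The hyperplane through $z$ with normal $u$ supports $K_S$, so $\mathrm{dist}(y,K_S)\ge t$. Since $j\in\mathrm{cl}(S)$, we get $(t-d)^2+\|w\|^2\ge t^2-\eta^2$. Thus
$$d\le d(2t-d)\le(1+r/4)\eta^2\le r\eta^2.$$
It follows that $R_{ij}\le R_i(S)+r^{3/2}\eta^2\bar R_i\le R_i(S)+\delta\bar R_i$.

*Counting.* The function $F(y):=\mathrm{dist}(y,K_S)^2$ is convex. So is $\|y\|^2-F(y)=\max_{x\in K_S}(2\langle x,y\rangle-\|x\|^2)$. The second differences of $F$ with step $\eta$ along a coordinate therefore lie in $[0,2\eta^2]$. Those of $\phi_S$ lie in $\{-1,0,1,2,3\}$.

Index the points of $Y$ on one facet by $\{0,\dots,4g\}^{r-1}$. At each of the points $\{0,1\}^{r-1}$, there are at most $9rg^2+1$ possible values of $\phi_S$. At every other point, two lexicographically earlier values leave at most five possibilities. Over all $2r$ facets, this gives $\exp(O_r(g^{r-1}))$ candidate functions, which we can enumerate. Let $\mathcal F$ consist of the empty set and the sets that these functions define. $\square$

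### 5.2 Optimizing over Chains

Let $1/\varepsilon\ge5$ be an integer. For $t\in\mathbb Z$, put
$$p_t:=\frac{\varepsilon G}{N}(1+\varepsilon^2)^t,\qquad c_t:=(1-\varepsilon)p_t.$$
Discounting by $1-\varepsilon$ to absorb rounding errors is a standard device, attributed to Nisan in [1]. Let $T$ be the least positive integer with $p_T\ge\max_i\bar R_i$. Let $w=O(\varepsilon^{-3})$ be the least integer with $(1+\varepsilon^2)^{-w}\le\varepsilon^2$.

A *chain* is a sequence $S_1\subseteq\dots\subseteq S_T\subseteq[m]$, extended by $S_t:=\emptyset$ for $t\le0$. It prices the products in $S_t\setminus S_{t-1}$ at $c_t$, and those outside $S_T$ at $\infty$. Write $u_i(t):=R_i(S_t)-c_t$. Segment $i$ is *secured* at level $t\in[T]$ if
$$u_i(t)\ge CS_i,\qquad u_i(t)\ge R_i(S_{t-w}),\qquad u_i(t)\ge u_i(s)\quad\text{for }t-w<s<t. \tag{6}$$
It is *credited* at $t$ if it is secured at $t$ and at none of $t+1,\dots,t+w$. The *score* of the chain is
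$$\Phi:=\sum_{t=1}^Tc_t\sum_{i\text{ credited at }t}N_i .$$

**Chain Algorithm**

1. Compute the family $\mathcal F$ of Lemma 9, with accuracy $\varepsilon^2\delta$.
2. Find a chain of members of $\mathcal F$ with the largest score.
3. Return its prices.

**Proposition 10.** *Fix $r\ge2$, and let $0<\delta\le1$. On every instance of rank at most $r$, the Chain Algorithm earns at least $(1-5\varepsilon)\mathrm{OPT}-\delta W$. Its running time is $\exp(O_r(\varepsilon^{-(r+2)}\delta^{-(r-1)/2}))\cdot\mathrm{poly}(\text{input size})$.*

*Proof.* The $t$th term of $\Phi$ depends only on $S_{t-w},\dots,S_{t+w}$. Step 2 is therefore a longest path problem in a layered acyclic graph, whose nodes are nested tuples of $2w$ consecutive sets. This graph has size $T|\mathcal F|^{O(w)}$, and $T$ is polynomial in the input size and $1/\varepsilon$. The time bound follows.

*Every chain earns at least $(1-\varepsilon^2)\Phi$.* Suppose that $i$ is secured at $t$. By (6) and nestedness, each product cheaper than $c_t$ leaves it surplus at most $u_i(t)$. A product attaining $R_i(S_t)$ must then cost exactly $c_t$, and it leaves surplus $u_i(t)\ge CS_i$. So the segment pays at least $c_t$.

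The levels at which $i$ is credited are more than $w$ apart. Their prices therefore sum to at most $1/(1-\varepsilon^2)$ times the largest of them. This proves the claim.

*Some chain in $\mathcal F$ has a large score.* Let $\pi^*$ be optimal, and put $S_t:=\mathrm{cl}(\{j:\pi_j^*\le p_t\})$ for $t\in[T]$. Ignore the segments that pay at most $p_0$, or less than $\delta\bar R_i$, under $\pi^*$. They account for revenue at most $\varepsilon\,\mathrm{OPT}+\delta W$.

Let $i$ be any other segment. It buys some product $j$ with $p_{t-1}<\pi^*_j\le p_t$, where $t\in[T]$. Since $p_{t-1}\ge(1-\varepsilon^2)p_t$,
$$u_i(t)\ge R_{ij}-\pi_j^*+(\varepsilon-\varepsilon^2)p_t\ge CS_i .$$
For every $s<t$, the choice of $j$ and Lemma 9 give $R_{ij}-\pi^*_j\ge R_i(S_s)-\varepsilon^2\delta\bar R_i-p_s$. As $\delta\bar R_i\le p_t$, we obtain
$$u_i(t)\ \ge\ R_i(S_s)-p_s+(\varepsilon-2\varepsilon^2)p_t\ =\ u_i(s)+\varepsilon\big((1-2\varepsilon)p_t-p_s\big). \tag{7}$$

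Let $t'$ maximize $u_i$ over $\{1,\dots,t\}$. By (7), $p_{t'}\ge(1-2\varepsilon)p_t$. The first and third conditions in (6) hold at $t'$, by maximality and because $u_i(s)<0$ for $s\le0$. The second follows from (7) with $s=t'-w$, since then $p_s\le\varepsilon^2p_t$ and $\varepsilon\ge3\varepsilon^2$. Thus $i$ is secured at $t'$.

The highest level at which a segment is secured is always credited. So each customer in segment $i$ contributes at least $(1-\varepsilon)(1-2\varepsilon)\pi_j^*$ to the score. Hence
$$\Phi\ge(1-\varepsilon)(1-2\varepsilon)\big((1-\varepsilon)\mathrm{OPT}-\delta W\big),$$
and the revenue bound follows. $\square$

*Proof of Theorem 2 and Corollary 3.* Take a rational $\delta$ between $\varepsilon\gamma/(2\lambda)$ and $\varepsilon\gamma/\lambda$. By (1), $\delta W\le\varepsilon\,\mathrm{OPT}$, so the revenue is at least $(1-6\varepsilon)\mathrm{OPT}$. Rescaling $\varepsilon$ proves Theorem 2, and with it the first two parts of the corollary.

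For the third part, take $\varepsilon=1/10$ and $\delta=\Theta(\lambda^{-2/(r-1)})$. The factor $\exp(O_r(\lambda))$ in the running time is then polynomial. If the algorithm earns $z$, then $\mathrm{OPT}\le2z+2\delta\lambda G/\gamma$. The better of this solution and `Guru` has the stated ratio. $\square$

## 6 A Lower Bound on the Running Time

We now prove Theorem 4. Without competitors, the outside option of a segment must come from the company's own cheaper products. The company may withhold these. In our construction, its gains from doing so telescope over the price levels and are negligible.

By Berman and Karpinski [5], there are a constant $\alpha>0$ and a polynomial reduction from 3SAT with the following output: a graph of maximum degree three with $\mu$ edges, and a number $0<\kappa\le\mu$. The maximum cut is at least $\kappa$ for a satisfiable formula, and at most $\kappa-\alpha\mu$ otherwise.

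Take $C:=\lceil20/\alpha\rceil$ disjoint copies of this graph, and colour each copy properly with four colours of its own. From now on, $\mu$ and $\kappa$ refer to the union of the copies. Let $\nu$ be its number of vertices, $\chi$ its colouring, and $\mathrm{mc}$ the size of its maximum cut.

**The instance.** Fix $d$, and identify the vertices with distinct points of $[s]^d$, where $s:=\lceil\nu^{1/d}\rceil$. Put $D:=ds^2$, $L:=CD$ and $\beta:=4DL$. For each of the $2\mu$ oriented edges $e=(u,v)$ and each vertex $y$, let
$$f_e(y):=\begin{cases}1-\|y-u\|^2,&\text{if }\chi(y)=\chi(u),\\-\|y-v\|^2,&\text{if }\chi(y)=\chi(v),\\0,&\text{otherwise.}\end{cases}$$

The products are the pairs $(y,t')$ with $t'\in[L]$. Define
$$g_e(y,t'):=D+\lceil t'/C\rceil+f_e(y),$$
which is an integer in $[1,2D+1]$. For each $e=(u,v)$ and $t\in[L]$, create $\beta^{L-t}$ unit segments of *type* $(e,t)$. They have no competitor surplus, and their reservation price for $(y,t')$ is
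$$\beta^t\Big(g_e(y,t')+\mathbf 1\big[\chi(y)=\chi(v)\text{ and }t'\equiv t\ (\mathrm{mod}\ C)\big]\Big).$$
We call the indicator the *bonus*.

On each colour class, a row of $R$ is a linear combination of $1,y_1,\dots,y_d,\|y\|^2$, $\lceil t'/C\rceil$ and the $C$ indicators of the residue of $t'$. So the rank is at most $4C(d+3+C)\le c_1d$, for an absolute constant $c_1$.

**Lemma 11.** *We have $\mathrm{mc}\le\mathrm{OPT}/(L\beta^L)\le\mathrm{mc}+10\mu/C$.*

*Proof.* Let $Y$ be one side of a maximum cut. Price $(y,t)$ at $\beta^t$ if $y\in Y$, and at $\infty$ otherwise. Consider a segment of type $((u,v),t)$ with $u\notin Y$ and $v\in Y$. The product $(v,t)$ leaves it surplus $\beta^t(D+\lceil t/C\rceil)$.

A cheaper product $(y,t')$ has $t'<t$ and $f_e(y)\le0$. Moreover, $\lceil t'/C\rceil$ plus its bonus is at most $\lceil t/C\rceil$. So it leaves less surplus, and the segment pays at least $\beta^t$. This proves the lower bound.

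For the upper bound, fix any prices. For $0\le t\le L$, let $S_t$ be the set of products with price at most $4D\beta^t$. For a set $S$ of products, let $g_e(S)$ be the maximum of $g_e$ on $S$, with $g_e(\emptyset):=0$. Let $\zeta_e(S):=1$ if some maximizer has colour $\chi(v)$, and $\zeta_e(S):=0$ otherwise.

A segment of type $(e,t)$ can afford only products in $S_t$. Since $g_e$ is integral, it values each of them at no more than $\beta^t(g_e(S_t)+\zeta_e(S_t))$. Its surplus is at least $\beta^tg_e(S_{t-1})-4D\beta^{t-1}$. Its payment, divided by $\beta^t$, is therefore at most
$$g_e(S_t)-g_e(S_{t-1})+\zeta_e(S_t)+1/L .$$
This expression is nonnegative, so the bound also holds if the segment buys nothing. Summing over $t$ and $e$, and using $2D+2\le4D$, we get
$$\text{revenue}/\beta^L\le8\mu D+\sum_{t=1}^L\sum_e\zeta_e(S_t). \tag{8}$$

We claim that $\sum_e\zeta_e(S)\le\mathrm{mc}+2\mu/C$ for every $S$. This is clear if $S$ is empty. Otherwise, let $\sigma$ be the largest value of $\lceil t'/C\rceil$ on $S$. Let $Y$ be the set of vertices $y$ for which some $(y,t')\in S$ attains it, and choose $y^*\in Y$. At most $2\mu/C$ oriented edges lie in the copy containing $y^*$.

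For any other $e=(u,v)$ we have $f_e(y^*)=0$, and so $g_e(S)\ge D+\sigma$. If $\zeta_e(S)=1$, this forces $v\in Y$ and $g_e(S)=D+\sigma$. The latter implies $u\notin Y$. Hence $e$ enters $Y$, and there are at most $\mathrm{mc}$ such oriented edges. This proves the claim. Substituting it in (8), with $D=L/C$, gives the upper bound. $\square$

*Proof of Theorem 4.* By Lemma 11, $\mathrm{OPT}/(L\beta^L)$ is at least $\kappa$ for a satisfiable formula, and at most $(1-\alpha/2)\kappa$ otherwise. With $\varepsilon_0:=\alpha/3$, a $(1-\varepsilon_0)$-approximation thus decides satisfiability.

Let the formula have $n_0$ variables, so that $\nu\le n_0^{c_2}$ for an absolute constant $c_2$. For fixed $d$, the instance has size $\exp(O(\nu^{2/d}\log\nu))$ and can be built in that time. For large $\nu$, this is at most $\exp(\nu^{3/d})$.

Given $r$, take $d:=\lfloor r/c_1\rfloor$. Choose $r_0$ so that $r\ge r_0$ implies $d\ge6c_2$ and $d\ge r/(2c_1)$. Put $c:=1/(12c_1c_2)$. Then
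$$\nu^{3/d}\le\sqrt{n_0},\qquad(\ln n)^{cr}\le\nu^{6cc_1}\le\sqrt{n_0}.$$
An algorithm as in the theorem would solve 3SAT in time $\exp(O(\sqrt{n_0}))$, contradicting ETH. $\square$

## 7 Conclusions

For unit populations, we have nearly matching bounds in two regimes, under the stated complexity assumptions. Without competitors, near-optimal prices take time $\exp((\log n)^{\Theta(r)})$, up to polynomial factors, at large fixed rank $r$. Up to rank three they take polynomial time. With unrestricted competitor surpluses, the best achievable ratio is $(\log n)^{1-o(1)}$ at every rank from five on. Small rank alone therefore cannot explain the success of pricing heuristics. The margin also matters, and the hard instances of Theorem 1 necessarily have a very small one.

The Chain Algorithm assumes exact low rank, and its constants are too large for direct use. We leave three questions open:

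- Does the logarithmic barrier already hold at rank four, or below, with unrestricted competitors?
- What is the smallest rank with no polynomial-time approximation scheme, for unit populations and no competitors?
- What is the best ratio at fixed rank when both $N$ and $\rho$ may be exponentially large?
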